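# ASYNCHRONOUS COMPOSITE-TYPE IMPLICIT METHOD FOR A SYSTEM OF VARIATIONAL INCLUSIONS WITH RARELY VISITED PSEUDOCONTRACTIVE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a uniformly convex and $q$-uniformly smooth Banach space, we study a general system of variational inclusions constrained by a variational inclusion and by countably many continuous pseudocontractions, assuming that a common solution exists. We extend the implicit method of Ceng, Naraghirad, Wen and Yao so that a step may skip constraints and may start from any convex combination of earlier iterates. The pseudocontractions need not converge. Under the original step-size bounds, we prove strong convergence when a necessary scalar condition on the weights holds and $\alpha_nL^{q/(q-1)}\to0$ for each constraint. Here $\alpha_n$ is the viscosity weight and $L$ is the number of steps since the constraint was visited; when iterates are averaged, the limit is taken in probability along a backward path. In an $r$-uniformly convex space the exponent may be replaced by $r$. For power weights and infinite families, we show that the exponent $q/(q-1)$ is optimal over the class of spaces considered, and that the optimal exponent is $2$ in every $L_p$, $1<p<\infty$, of dimension at least two. Applications concern asynchronous networks, split feasibility and the LASSO.

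**Keywords.** Asynchronous implicit method; General system of variational inclusions; Common fixed point problem; Unbounded delays; Strong convergence; Banach space.

**2020 Mathematics Subject Classification:** 47H09; 47J25; 46B20; 65J15.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:C\to H$. The variational inequality problem (VIP) asks for $x^*\in C$ with $\langle Ax^*,y-x^*\rangle\ge0$ for all $y\in C$. It is a special case of the variational inclusion (VI) $0\in(A+B)x^*$, where $B$ is maximal monotone. To find a solution of the VI that is also fixed by a nonexpansive mapping $S$, Abdou et al. [1] used the iteration
$$x_{n+1}=(1-\zeta)Sx_n+\zeta J^B_{\lambda_n}\big(\alpha_n\gamma f(x_n)+(1-\alpha_n)x_n-\lambda_nAx_n\big),$$
where $J^B_\lambda=(I+\lambda B)^{-1}$ and $f$ is a contraction. Sunthrayuth and Cholamjiak [23] treated the same problem for accretive operators in a uniformly convex and $q$-uniformly smooth Banach space $E$.

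In such a space, the general system of variational inclusions (GSVI) asks for $(x^*,y^*)\in C\times C$ with
$$\begin{cases}0\in\zeta_1(A_1y^*+B_1x^*)+x^*-y^*,\\ 0\in\zeta_2(A_2x^*+B_2y^*)+y^*-x^*.\end{cases}\tag{1.1}$$

**Lemma 1.1** (see [9, Lemma 2]). *Let $B_1,B_2$ be $m$-accretive and put $G=J^{B_1}_{\zeta_1}(I-\zeta_1A_1)J^{B_2}_{\zeta_2}(I-\zeta_2A_2)$. Then $(x^*,y^*)$ solves (1.1) if and only if $x^*=Gx^*$ and $y^*=J^{B_2}_{\zeta_2}(I-\zeta_2A_2)x^*$.*

Ceng, Naraghirad, Wen and Yao [8] combined (1.1) with the VI and with the common fixed point problem of uniformly Lipschitzian pseudocontractions $S_n$. Their method is
$$\begin{cases}u_n=G\big(s_nx_n+(1-s_n)Gx_n\big),\\ x_{n+1}=(1-\zeta)S_nx_{n+1}+\zeta J^B_{\lambda_n}\big(\alpha_nf(u_n)+(1-\alpha_n)u_n-\lambda_nAu_n\big).\end{cases}\tag{1.2}$$
They proved strong convergence [8, Theorem 3.3] when $f$ has constant less than $1/q$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, conditions (C2) and (C3) below hold, and, following [2],
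$$\sum_n\sup_{x\in D}\|S_{n+1}x-S_nx\|<\infty\ \text{ for bounded }D\subset C,\qquad \mathrm{Fix}(\lim_nS_n)=\bigcap_n\mathrm{Fix}(S_n).\tag{1.3}$$
Condition (1.3) makes late steps see essentially one mapping, which encodes the whole family. It excludes even alternation between two different mappings. Moreover, each step of (1.2) must wait for the preceding one.

Both restrictions have been studied separately, mostly in Hilbert spaces. Anchored and steepest-descent methods that treat finitely many mappings in turn appear in [3, 15]. Browder [6] considered countable families in which each index recurs with bounded gaps. Tseng [24] allowed growing gaps for finitely many firmly nonexpansive mappings, without a viscosity term. Recently, Sulaver [22] obtained strong convergence for a system of variational inequalities and a countable nonexpansive family by evaluating a growing initial segment of the family at each step. Convergence with outdated or averaged iterates is known for paracontractions in finite dimensions [13, 14], and in the weak topology of a Hilbert space [11, 16].

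In this paper we remove both restrictions in the Banach setting of [8]. Theorem 3.4 contains [8, Theorem 3.3] and allows unbounded delays, arbitrary averaging and unbounded gaps between visits to a constraint, subject to two explicit conditions on the schedule. The admissible gaps are governed by the smoothness of the norm, however poor its modulus of convexity may be. Theorem 3.7 shows that the resulting exponent is optimal for power weights and infinite families. For instance, take $\alpha_n=(n+1)^{-a}$, $0<a\le1$, in an $L_p$ space of dimension at least two. Then gaps of order $n^b$ guarantee convergence exactly when $b<a/2$.

Several ingredients are borrowed. Estimating the displacement across a gap by Hölder's inequality is familiar from quasi-cyclic methods [24], and reading repeated averaging as a backward Markov chain is classical [10]. The counterexample uses projections onto slowly turning lines, as in [17], and the adaptive partitions of Birman and Solomyak [5].

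## 2. Preliminaries

Throughout, $E$ is a real uniformly convex Banach space that is $q$-uniformly smooth, $q\in(1,2]$. That is, its modulus of smoothness is $O(t^q)$. The space is $r$-uniformly convex, $r\ge2$, if its modulus of convexity is at least $c\epsilon^r$ for some $c>0$. The space $L_p$ is $\min\{p,2\}$-uniformly smooth and $\max\{p,2\}$-uniformly convex.

Let $C\subset E$ be nonempty, closed and convex. For $s>1$, let $J_s$ be the gradient of $\frac1s\|\cdot\|^s$, and put $J=J_2$. The map $J$ is uniformly continuous on bounded sets, and
$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle.\tag{2.1}$$

An operator $B$ is *accretive* if $\langle u-v,J(x-y)\rangle\ge0$ whenever $u\in Bx$ and $v\in By$. It is *$m$-accretive* if also $I+\lambda B$ is onto for all $\lambda>0$. A mapping $S$ is a *pseudocontraction* if $I-S$ is accretive. A mapping $A$ is *$\sigma$-inverse-strongly accretive of order $q$* if $\langle Ax-Ay,J_q(x-y)\rangle\ge\sigma\|Ax-Ay\|^q$. Every resolvent $R$ of an accretive operator satisfies
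$$\langle (x-y)-(Rx-Ry),J(Rx-Ry)\rangle\ge0,\tag{2.2}$$
and is therefore nonexpansive.

**Proposition 2.1** (see [25]). *There is $\kappa_q>0$ such that $\|x+y\|^q\le\|x\|^q+q\langle y,J_qx\rangle+\kappa_q\|y\|^q$ for all $x,y$. If $E$ is $r$-uniformly convex, there is $c_r>0$ such that $\|x+y\|^r\ge\|x\|^r+r\langle y,J_rx\rangle+c_r\|y\|^r$ for all $x,y$.*

From now on we fix one of the following choices:
$$\gamma=\frac q{q-1},\ \ \psi=\tfrac1q\|\cdot\|^q;\qquad\text{or, if $E$ is $r$-uniformly convex,}\quad\gamma=r,\ \ \psi=\tfrac1r\|\cdot\|^r.\tag{2.3}$$
In either case $\gamma\ge2$.

**Lemma 2.2.** *There is a metric $d$ on $E$ with the following properties.*

(a) *On each bounded set, $d(x,y)^\gamma\le K\|x-y\|$ for some $K$, and $d(x_k,y_k)\to0$ implies $\|x_k-y_k\|\to0$.*

(b) *If $\langle x-y,Jy\rangle\ge0$, then $d(x,y)^\gamma\le\psi(x)-\psi(y)$.*

(c) *If $y=\sum t_kx_k$ is a convex combination, then $\sum t_kd(x_k,y)^\gamma\le\sum t_k\psi(x_k)-\psi(y)$.*

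*Proof.* Put $D(x,y)=\psi(x)-\psi(y)-\langle x-y,\psi'(y)\rangle$. Properties (b), (c) and the first part of (a) hold for any metric with $d^\gamma\le D$. For the second choice in (2.3), Proposition 2.1 lets us take a multiple of $\|x-y\|$.

For the first choice, the function $\psi-\langle\cdot,J_qy\rangle$ is minimal at $y$. Comparing its values at $y$ and $x-h$ and using Proposition 2.1 gives
$$D(x,y)\ge\langle h,J_qx-J_qy\rangle-\frac{\kappa_q}q\|h\|^q\qquad\forall h\in E.$$
Maximizing over $h$ yields $D(x,y)\ge\gamma^{-1}\kappa_q^{1-\gamma}\|J_qx-J_qy\|^\gamma$. So we take a multiple of $\|J_qx-J_qy\|$. The inverse of $J_q$ is a duality map of the uniformly smooth space $E^*$. It is therefore uniformly continuous on bounded sets, which completes (a). □

**Proposition 2.3** (see [19]). *Let $A:C\to E$ be $\sigma$-inverse-strongly accretive of order $q$, and let $B$ be $m$-accretive with domain in $C$. Then $I-\lambda A$ is nonexpansive for $0\le\lambda\le(\sigma q/\kappa_q)^{1/(q-1)}$. The maps $F_\lambda=J^B_\lambda(I-\lambda A)$ satisfy $\mathrm{Fix}(F_\lambda)=(A+B)^{-1}0$ and $\|x-F_\lambda x\|\le2\|x-F_\mu x\|$ for $0<\lambda\le\mu$.*

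**Lemma 2.4.** *Let $\zeta\in(0,1)$, and let $S,S':C\to C$ be continuous pseudocontractions. For $y\in C$, the equation $x=(1-\zeta)Sx+\zeta y$ has a unique solution $x=R_Sy\in C$. The map $R_S$ satisfies (2.2), $\mathrm{Fix}(R_S)=\mathrm{Fix}(S)$, and*
$$\|R_{S'}y-R_Sy\|\le\frac{1-\zeta}\zeta\|S'R_Sy-SR_Sy\|.$$

*Proof.* Existence and uniqueness follow from Deimling's theorem [12] that a continuous strongly pseudocontractive self-mapping of $C$ has a unique fixed point. The map $R_S$ is a resolvent of $I-S$, which gives the next two claims. For the last, subtract the equations for $x'=R_{S'}y$ and $x=R_Sy$, and pair with $J(x'-x)$. □

**Lemma 2.5** (see [7]). *If $T_0,T_1,\dots$ are nonexpansive self-mappings of $C$ with a common fixed point, then $\Phi=\sum_{j\ge0}2^{-j-1}T_j$ is nonexpansive and $\mathrm{Fix}(\Phi)=\bigcap_j\mathrm{Fix}(T_j)$.*

**Proposition 2.6** (see [20, 21]). *Let $\Phi:C\to C$ be nonexpansive with a fixed point, and let $y\in C$. As $t\downarrow0$, the solution of $z_t=ty+(1-t)\Phi z_t$ converges strongly to $\Pi y$, where $\Pi$ is the sunny nonexpansive retraction onto $\mathrm{Fix}(\Phi)$. The point $\Pi y$ is the unique $z\in\mathrm{Fix}(\Phi)$ with $\langle y-z,J(p-z)\rangle\le0$ for all $p\in\mathrm{Fix}(\Phi)$. Moreover, if $\{y_k\}\subset C$ is bounded and $y_k-\Phi y_k\to0$, then*
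$$\limsup_k\langle y-\Pi y,J(y_k-\Pi y)\rangle\le0.\tag{2.4}$$

To see (2.4), note that accretivity of $I-\Phi$ gives $t\langle y-z_t,J(y_k-z_t)\rangle\le\|y_k-\Phi y_k\|\,\|y_k-z_t\|$. Let $k\to\infty$ and then $t\downarrow0$.

## 3. Main Results

Let $B,B_1,B_2$ be $m$-accretive operators with domains in $C$. Let $A,A_1,A_2:C\to E$ be inverse-strongly accretive of order $q$, with constants $\sigma,\sigma_1,\sigma_2$. Let $f:C\to C$ be a contraction with constant $\varrho\in[0,1)$, and let $S_n:C\to C$, $n\in\mathbf N=\{1,2,\dots\}$, be continuous pseudocontractions. We assume that
$$\Omega:=\bigcap_n\mathrm{Fix}(S_n)\cap\mathrm{Fix}(G)\cap(A+B)^{-1}0\ne\emptyset.$$

**Algorithm 3.1.** *Asynchronous composite-type implicit method.*

**Initial Step:** Choose $x_0\in C$, $\zeta\in(0,1)$, $\{\alpha_n\},\{s_n\}\subset(0,1)$, $\{\lambda_n\}\subset(0,\infty)$, infinite sets $N_0,N_1\subset\mathbf N$, and weights $\omega_{nk}\ge0$ with $\sum_{k=0}^{n-1}\omega_{nk}=1$.

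**Iteration Steps:** For $n\ge1$, compute $x_n$ as follows.

Step 1. Put $\bar x_n=\sum_{k<n}\omega_{nk}x_k$.

Step 2. If $n\notin N_0$, put $u_n=\bar x_n$. Otherwise put
$$w_n=s_n\bar x_n+(1-s_n)G\bar x_n,\quad v_n=J^{B_2}_{\zeta_2}(w_n-\zeta_2A_2w_n),\quad u_n=J^{B_1}_{\zeta_1}(v_n-\zeta_1A_1v_n).$$

Step 3. Put $y_n=J^B_{\lambda_n}(\alpha_nf(u_n)+(1-\alpha_n)u_n-\lambda_nAu_n)$. If $n\notin N_1$, replace $\lambda_n$ by $0$ here and in the proofs, with $J^B_0=I$.

Step 4. Solve $x_n=(1-\zeta)S_nx_n+\zeta y_n$.

With $\omega_{n,n-1}=1$ and $N_0=N_1=\mathbf N$, this is (1.2) up to a shift of the index.

The weights define a Markov chain $X_0,X_1,\dots$ that moves from $n\ge1$ to $k<n$ with probability $\omega_{nk}$ and stops at $0$. We write $\mathbf P_n$ and $\mathbf E_n$ when $X_0=n$. The chain is only a tool of analysis; the algorithm is deterministic. Put $\alpha_0=0$ and
$$\pi_0=1,\qquad\pi_n=(1-\alpha_n)\sum_{k<n}\omega_{nk}\pi_k=\mathbf E_n\prod_i(1-\alpha_{X_i}).$$
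For a set $N_j\subset\mathbf N$, define its *age* by
$$L_j=1+\min\{i\ge0:X_i\in N_j\},\qquad\min\emptyset=\infty.$$
If $\omega_{n,n-1}=1$ for all $n$, then $\pi_n\to0$ means $\sum\alpha_n=\infty$. In that case the age is the number $L_j(n)=n+1-\max(N_j\cap[1,n])$.

We use the following conditions.

- (C1) $\alpha_n\to0$ and $\pi_n\to0$.
- (C2) $0<\inf_{N_1}\frac{\lambda_n}{1-\alpha_n}\le\sup_{N_1}\frac{\lambda_n}{1-\alpha_n}<(\frac{\sigma q}{\kappa_q})^{1/(q-1)}$ and $0<\inf s_n\le\sup s_n<1$.
- (C3) $0<\zeta_i<(\frac{\sigma_iq}{\kappa_q})^{1/(q-1)}$ for $i=1,2$.
- (C4) There are continuous pseudocontractions $\hat S_j:C\to C$ and infinite sets $N_j\subset\mathbf N$, $j\ge2$, such that $\bigcap_j\mathrm{Fix}(\hat S_j)=\bigcap_n\mathrm{Fix}(S_n)$ and $S_n\to\hat S_j$ uniformly on bounded sets as $n\to\infty$ in $N_j$.
- (C5) $\mathbf P_n(\alpha_nL_j^\gamma>\delta)\to0$ for every $j\ge0$ and $\delta>0$.

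Repetitions among the $\hat S_j$ and the $N_j$ are allowed. Condition (C4) covers an arbitrary countable family: take $S_n=\hat S_{i(n)}$ and $N_j=\{n:i(n)=j\}$, where each index occurs infinitely often. No uniformity in $j$ is required in (C5).

Since $\sup\alpha_n<1$, we have $e^{-K\alpha_n}\le1-\alpha_n\le e^{-\alpha_n}$ for some $K$. Hence $\pi_n\to0$ is equivalent to
$$\mathbf P_n\Big(\sum_i\alpha_{X_i}\le M\Big)\to0\qquad\forall M>0.\tag{3.1}$$

Assume (C1)–(C4). Put $\lambda_*=\inf_{N_1}\lambda_n>0$, $T_0=G$, $T_1=F_{\lambda_*}$, and $T_j=R_{\hat S_j}$ for $j\ge2$. These maps are nonexpansive, and $\Phi=\sum2^{-j-1}T_j$ has fixed point set $\Omega$. Let $x^*$ be the fixed point of the contraction $\Pi_\Omega f$. By Proposition 2.6, it is the unique solution of
$$x^*\in\Omega,\qquad\langle(I-f)x^*,J(x^*-p)\rangle\le0\quad\forall p\in\Omega.\tag{3.2}$$
We write $\kappa=1-\varrho$, $\psi_0(x)=\psi(x-x^*)$ and $d_0(x,y)=d(x-x^*,y-x^*)$, and we put
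$$z_n=u_n-x^*-\lambda_n(Au_n-Ax^*)+\alpha_n(f(u_n)-u_n).$$

**Lemma 3.2.** *Under (C1)–(C4), the sequences $\{x_n\}$ and $\{z_n\}$ are bounded. With $\Gamma_n=\|x_n-x^*\|^2$ and $\beta_n=2\langle f(x^*)-x^*,Jz_n\rangle$, we have*
$$\Gamma_n\le(1-\kappa\alpha_n)\sum_{k<n}\omega_{nk}\Gamma_k+\alpha_n\beta_n.\tag{3.3}$$

*Proof.* Nonexpansiveness gives $\|u_n-x^*\|\le\|\bar x_n-x^*\|$ and $\|x_n-x^*\|\le\|y_n-x^*\|\le\|z_n\|$. With $\mu_n=\lambda_n/(1-\alpha_n)$,
$$z_n-\alpha_n(f(x^*)-x^*)=\alpha_n(f(u_n)-f(x^*))+(1-\alpha_n)\big[(I-\mu_nA)u_n-(I-\mu_nA)x^*\big].$$
The right side has norm at most $(1-\kappa\alpha_n)\|\bar x_n-x^*\|$. By induction, $\|x_n-x^*\|$ and $\|z_n\|$ are at most $\max\{\|x_0-x^*\|,\|f(x^*)-x^*\|/\kappa\}$. Inequality (3.3) follows from (2.1) and the convexity of $\|\cdot\|^2$. □

Let $x_n'=R_{S_n}J^B_{\lambda_n}(u_n-\lambda_nAu_n)$ be the outcome of step $n$ without its viscosity term. Put
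$$e_n=\psi_0(\bar x_n)-\psi_0(x_n'),\qquad\rho_j(n)=\|\bar x_n-T_j\bar x_n\|.$$

**Lemma 3.3.** *Under (C1)–(C4), we have $e_n\ge0$ and the following hold.*

(a) *There is $K$ such that, for all $n$,*
$$e_n+d_0(x_n,\bar x_n)^\gamma+\sum_{k<n}\omega_{nk}d_0(\bar x_n,x_k)^\gamma\le K\Big(\sum_{k<n}\omega_{nk}\psi_0(x_k)-\psi_0(x_n)\Big)+K^2\alpha_n.$$

(b) *Along any subsequence on which $e_n\to0$, we have $z_n-(\bar x_n-x^*)\to0$. If the subsequence lies in $N_j$, then also $\rho_j(n)\to0$.*

*Proof.* Let $y^*=J^{B_2}_{\zeta_2}(x^*-\zeta_2A_2x^*)$, and consider the vectors
$$\begin{aligned}
&\xi_0=\bar x_n-x^*,&&\xi_1=w_n-x^*,&&\xi_2=\xi_1-\zeta_2(A_2w_n-A_2x^*),\\
&\xi_3=v_n-y^*,&&\xi_4=\xi_3-\zeta_1(A_1v_n-A_1y^*),&&\xi_5=u_n-x^*,\\
&\xi_6=\xi_5-\lambda_n(Au_n-Ax^*),&&\xi_7=J^B_{\lambda_n}(u_n-\lambda_nAu_n)-x^*,&&\xi_8=x_n'-x^*.
\end{aligned}$$
If $n\notin N_0$, set $\xi_1=\dots=\xi_4=\xi_0$ instead.

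For $i=3,5,7,8$, inequality (2.2) gives $\langle\xi_{i-1}-\xi_i,J\xi_i\rangle\ge0$. For $i=1,2,4,6$, we can write $\xi_i=t\xi_{i-1}+(1-t)\xi'$ with $\|\xi'\|\le\|\xi_{i-1}\|$ and $t\in[c,1]$, where $c>0$ does not depend on $n$. This follows from (C2), (C3) and Proposition 2.3. For example,
$$I-\lambda_nA=(1-\lambda_n/\bar\lambda)I+(\lambda_n/\bar\lambda)(I-\bar\lambda A),\qquad\bar\lambda=(\sigma q/\kappa_q)^{1/(q-1)}.$$
By Lemma 2.2(b),(c), we get $c\,d(\xi_{i-1},\xi_i)^\gamma\le\psi(\xi_{i-1})-\psi(\xi_i)$ for every $i$. So all these vectors are bounded, and
$$c\sum_{i=1}^8d(\xi_{i-1},\xi_i)^\gamma\le e_n.\tag{3.4}$$

(a) We have $\|x_n-x_n'\|\le\alpha_n\|f(u_n)-u_n\|=O(\alpha_n)$. Therefore $d_0(x_n,x_n')^\gamma=O(\alpha_n)$ and
$$e_n\le\psi_0(\bar x_n)-\psi_0(x_n)+O(\alpha_n).$$
By (3.4) and the triangle inequality, $d_0(x_n,\bar x_n)^\gamma=O(e_n+\alpha_n)$. Finally, Lemma 2.2(c) gives
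$$\sum_k\omega_{nk}d_0(\bar x_n,x_k)^\gamma\le\sum_k\omega_{nk}\psi_0(x_k)-\psi_0(\bar x_n).$$
Combining these three estimates proves (a).

(b) By (3.4) and Lemma 2.2(a), all differences $\xi_i-\xi_0$ tend to $0$ in norm. The first claim follows because $z_n=\xi_6+O(\alpha_n)$.

On $N_0$, we have $(1-s_n)\rho_0(n)=\|\xi_1-\xi_0\|\to0$. On $N_1$, Proposition 2.3 gives $\|u_n-T_1u_n\|\le2\|\xi_5-\xi_7\|\to0$. On $N_j$ with $j\ge2$, the point $y=x^*+\xi_7$ satisfies $R_{S_n}y-y=\xi_8-\xi_7\to0$, and $R_{S_n}y-T_jy\to0$ by (C4) and Lemma 2.4. Since $I-T_j$ is $2$-Lipschitz, $\rho_j(n)\to0$ in each case. □

**Theorem 3.4.** *Let $\gamma=q/(q-1)$, or let $\gamma=r$ if $E$ is $r$-uniformly convex. Under (C1)–(C5), the sequence generated by Algorithm 3.1 converges strongly to the unique solution $x^*$ of (3.2).*

*Proof.* Fix $M>0$ and $n_0\ge1$, and stop the chain at
$$\tau=\min\Big\{i:\ X_i<n_0\ \text{ or }\ \sum_{l<i}\alpha_{X_l}\ge M\Big\}.$$
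This is a bounded stopping time, and $\sum_{i<\tau}\alpha_{X_i}\le M+1$. If this sum is less than $M$, then $X_\tau<n_0$, so the sum along the whole path is less than $M+n_0$. By (3.1),
$$\mathbf P_n\Big(\sum_{i<\tau}\alpha_{X_i}<M\Big)\to0\qquad(n\to\infty).\tag{3.5}$$

**Step 1. The expected loss before $\tau$ is bounded.** For $i<\tau$, put
$$\Lambda_i=e_{X_i}+d_0(x_{X_i},\bar x_{X_i})^\gamma+d_0(\bar x_{X_i},x_{X_{i+1}})^\gamma.$$
Lemma 3.3(a) bounds the conditional expectation of $\Lambda_i$ given $X_0,\dots,X_i$. The terms in $\psi_0$ telescope, so
$$\mathbf E_n\sum_{i<\tau}\Lambda_i\le K\sup_k\psi_0(x_k)+K^2(M+1)=:K_M.\tag{3.6}$$
The constant $K_M$ depends on neither $n$ nor $n_0$.

**Step 2. Steps that violate a constraint carry little weight.** We claim that, for all $j\ge0$ and $\theta>0$,
$$\lim_{n_0\to\infty}\ \sup_n\ \mathbf E_n\sum_{i<\tau}\alpha_{X_i}\mathbf 1\{\rho_j(X_i)>\theta\}=0.\tag{3.7}$$
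By Lemmas 3.3(b) and 2.2(a), there is $\eta>0$ such that the following hold for all large $n_0$:

- if $m\in N_j$, $m\ge n_0$ and $e_m\le\eta^\gamma$, then $\rho_j(m)\le\theta/2$;
- if $d_0(\bar x_m,\bar x_{m'})\le\eta$, then $\|\bar x_m-\bar x_{m'}\|\le\theta/4$.

Fix a path. Call a position $i<\tau$ *bad* if $\rho_j(X_i)>\theta$. Let $t(i)$ be the first position $t\ge i$ on the whole path with $X_t\in N_j$, or $\infty$ if there is none. Put $\ell(i)=t(i)-i+1$.

Suppose that $i$ is bad and $t=t(i)<\tau$. Then
$$\sum_{l=i}^t\Lambda_l\ge\eta^\gamma(2\ell(i))^{1-\gamma}.\tag{3.8}$$
This is clear if $e_{X_t}>\eta^\gamma$. Otherwise $\rho_j(X_t)\le\theta/2$, so $\|\bar x_{X_i}-\bar x_{X_t}\|>\theta/4$ and hence $d_0(\bar x_{X_i},\bar x_{X_t})>\eta$. The sequence
$$\bar x_{X_i},\ x_{X_{i+1}},\ \bar x_{X_{i+1}},\ \dots,\ x_{X_t},\ \bar x_{X_t}$$
has fewer than $2\ell(i)$ links. The triangle inequality and Hölder's inequality now give (3.8).

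Fix $\delta>0$, and call $i$ *regular* if $\alpha_{X_i}\ell(i)^\gamma\le\delta$. Group the positions $i<\tau$ by the value of $t(i)$. The groups are disjoint intervals, and the regular positions of one group have distinct values of $\ell(i)$. If $\ell_0$ is the least such value at a bad regular position of the group, then
$$\sum_{\substack{i\text{ in the group}\\ \text{bad and regular}}}\alpha_{X_i}\le\delta\sum_{\ell\ge\ell_0}\ell^{-\gamma}\le2\delta\ell_0^{1-\gamma}.$$
For a group with $t<\tau$, (3.8) shows that this is at most $2^\gamma\delta\eta^{-\gamma}$ times the sum of $\Lambda_l$ over the group. At most one group has $t\ge\tau$, and it contributes at most $2\delta$.

By the Markov property, the expected total weight of the positions that are not regular is at most $(M+1)\sup_{m\ge n_0}\mathbf P_m(\alpha_mL_j^\gamma>\delta)$. Using (3.6), we conclude that the expectation in (3.7) is at most
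$$2^\gamma\delta\eta^{-\gamma}K_M+2\delta+(M+1)\sup_{m\ge n_0}\mathbf P_m(\alpha_mL_j^\gamma>\delta).$$
Let $n_0\to\infty$, use (C5), and then let $\delta\downarrow0$. This proves (3.7).

**Step 3. Convergence.** Fix $\varepsilon>0$. There are $j_0$ and $\theta>0$ such that, for all large $m$,
$$e_m\le\theta\ \text{ and }\ \max_{j\le j_0}\rho_j(m)\le\theta\quad\Longrightarrow\quad\beta_m\le\kappa\varepsilon.\tag{3.9}$$
Otherwise there is a subsequence on which $\beta_m>\kappa\varepsilon$, $e_m\to0$, and $\rho_j(m)\to0$ for every $j$. The $\rho_j(m)$ are uniformly bounded, so $\bar x_m-\Phi\bar x_m\to0$ on this subsequence. Then (2.4) with $y=f(x^*)$, Lemma 3.3(b) and the uniform continuity of $J$ give $\limsup\beta_m\le0$, a contradiction.

Let $\mathcal B$ be the set of $m$ for which the premise of (3.9) fails. By (3.6),
$$\mathbf E_n\sum_{i<\tau}\alpha_{X_i}\mathbf 1\{e_{X_i}>\theta\}\le\theta^{-1}K_M\sup_{m\ge n_0}\alpha_m.$$
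Together with (3.7), this shows that
$$b(n_0):=\sup_n\mathbf E_n\sum_{i<\tau}\alpha_{X_i}\mathbf 1\{X_i\in\mathcal B\}\to0\qquad(n_0\to\infty).$$

Put $W_i=\prod_{l<i}(1-\kappa\alpha_{X_l})$. Iterating (3.3) up to time $\tau$ gives
$$\Gamma_n\le\mathbf E_n\Big[W_\tau\Gamma_{X_\tau}+\sum_{i<\tau}W_i\alpha_{X_i}\beta_{X_i}\Big].$$
We have $\sum_iW_i\kappa\alpha_{X_i}\le1$. Also $W_\tau\le e^{-\kappa M}$ outside the event in (3.5). Hence, for large $n_0$,
$$\limsup_n\Gamma_n\le e^{-\kappa M}\sup_k\Gamma_k+\varepsilon+b(n_0)\sup_k|\beta_k|.$$
Letting $n_0\to\infty$, then $M\to\infty$ and $\varepsilon\downarrow0$, completes the proof. □

When each step visits every constraint, we obtain an exact criterion for delays and averaging.

**Corollary 3.5.** *Assume (C2), (C3), $\alpha_n\to0$ and $N_0=N_1=\mathbf N$. Suppose that $S_n\to S$ uniformly on bounded sets and $\mathrm{Fix}(S)=\bigcap_n\mathrm{Fix}(S_n)$. If $\pi_n\to0$, then $x_n\to x^*$. Conversely, if $E\ne\{0\}$ and $\pi_n\not\to0$, this conclusion fails for some data of this kind.*

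*Proof.* Take $\hat S_j=S$ and $N_j=\mathbf N$. Then $L_j=1$, and Theorem 3.4 applies. For the converse, take $C=E$, $S_n=I$, $f=0$, and all the operators $A,B,A_i,B_i$ zero. Then $x^*=0$ and $x_n=\pi_nx_0$. □

The next corollary treats an arbitrary countable family, one member per step.

**Corollary 3.6.** *Let $\{\hat S_j\}$ be any countable family of continuous pseudocontractions on $C$, and let $S_n=\hat S_{i(n)}$. Take $\omega_{n,n-1}=1$ and $N_0=N_1=\mathbf N$. Assume $\Omega\neq\emptyset$, (C2), (C3), $\sum\alpha_n=\infty$, and*
$$\alpha_nL_j(n)^\gamma\to0\qquad\text{for each }j,$$
*where $L_j(n)$ is the age of $\{m:i(m)=j\}$. Then $x_n\to x^*$.*

We now show that the exponent cannot be lowered, and that the limit $0$ cannot be replaced by a small bound.

**Theorem 3.7.** *Let $0<a\le1$, $\alpha_n=(n+1)^{-a}$, $\zeta\in(0,1)$ and $\delta>0$. Consider either of the following cases.*

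(a) *$E$ is any space as in Section 2 with $\dim E\ge2$, and $\gamma=2$.*

(b) *$q\in(1,2)$, $\gamma=q/(q-1)$, and $E$ is a suitable uniformly convex and $q$-uniformly smooth plane, depending only on $q$.*

*Then there are norm-one linear projections $\hat S_j$ on $C=E$, a control $i(n)$ and a constant map $f$ with the following properties. If $A,B,A_i,B_i$ are zero, then $\Omega=\{0\}$ and*
$$\limsup_n\alpha_nL_j(n)^\gamma\le\delta\qquad\text{for each }j,$$
*but the iteration of Corollary 3.6 started at $x_0=0$ does not converge to $0$.*

*Proof.* **Step 1. An arc of the unit sphere.** We find a plane $E_0=\mathbf R^2$ in $E$ whose unit circle contains an arc $y(t)=(t,h(t))$, $0\le t\le1$. Here $h$ is positive, strictly concave and $C^1$, with $h'(0)=0$. The measure $\nu$ defined by $\nu([0,t])=-h'(t)$ is then atomless and has full support. We also require
$$\#\{I\subset[0,1]\text{ dyadic}:\ |I|\,\nu(I)>\eta\}=O(\eta^{-1/\gamma})\qquad(0<\eta\le1).\tag{3.10}$$

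In case (a), take any plane. Choose coordinates so that $(0,1)$ is a unit vector with horizontal tangent, and rescale the first axis. Among the dyadic intervals of length $2^{-k}$, at most $\min\{2^k,2^{-k}\nu([0,1])/\eta\}$ are counted in (3.10). Summing over $k$ gives $O(\eta^{-1/2})$.

In case (b), put $s=q-1$. For $m\ge0$, let $\nu_m$ be the law of a random number in $[0,1]$ with independent binary digits. Its $k$th digit is a fair bit if $k\le m$ or $\lfloor sk\rfloor>\lfloor s(k-1)\rfloor$, and is $0$ otherwise. Then $\nu_m$ charges at most $2^{m+sk}$ dyadic intervals of length $2^{-k}$, and gives each of them mass at most $2^{1-sk}$.

Let $\nu$ be $\sum_m2^{-m^2}\nu_m$, normalized to mass one. It has full support, and $\nu(I)=O(|I|^s)$ for all intervals $I$. If $|I|=2^{-k}$ and $|I|\nu(I)>\eta$, then
$$|I|\,2^{-m^2}\nu_m(I)>2^{-m-1}\eta$$
for some $m$. For this $m$, the measure $\nu_m$ charges $I$ and $2^{kq}<2^{m+2-m^2}/\eta$. So the count in (3.10) is at most a constant times
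$$\sum_m2^m\big(2^{m+2-m^2}/\eta\big)^{s/q}=O(\eta^{-1/\gamma}).$$

Define $h(t)=1+\int_{|t|}^1\nu([0,v])\,dv$ on $[-1,1]$. Then $h(\pm1)=1$ and $h'(\pm1)=\mp1$. The graph of $h$ and its three rotations through right angles form a symmetric, strictly convex $C^1$ curve whose normal is $s$-Hölder. Take this curve as the unit circle of $E=E_0$. The gradient of the norm is $s$-Hölder near the circle, so integration shows that the modulus of smoothness is $O(t^q)$. A strictly convex plane is uniformly convex.

In both cases, the restriction of $Jy(t)$ to $E_0$ is
$$\phi(t)=\frac{(-h'(t),1)}{h(t)-th'(t)},\qquad h(t)-th'(t)=h(0)+\int_0^tv\,d\nu(v).$$
Put $\bar u=(0,1)$. There are $K\ge1$ and $c_0>0$ such that, for every interval $I$ with endpoints $t,t'$,
$$\|y(t)-y(t')\|\le K|I|,\qquad\|\phi(t)-\phi(t')\|\le K\nu(I),\qquad\langle\bar u,\phi(t)\rangle\ge c_0.\tag{3.11}$$
We also take $K\ge2\|\bar u\|/(1-\zeta)$.

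Our family consists of the projections $P_t=\langle\cdot,Jy(t)\rangle y(t)$ for dyadic $t\in[0,1]$. Their only common fixed point is $0$. Let $f\equiv\bar u$. The iterates stay in $E_0$, and a step that uses $P_t$ reads
$$x_n=\big(P_t+\zeta(I-P_t)\big)\big(\alpha_n\bar u+(1-\alpha_n)x_{n-1}\big).\tag{3.12}$$

**Step 2. The control.** For $\eta\in(0,1]$, partition $[0,1]$ into the maximal dyadic intervals with $|I|\nu(I)\le\eta$. List them as $I_1,\dots,I_m$, from left to right or from right to left. Write $|I_i|=2^{-g_i}$ and $g_0=0$.

These intervals are the leaves of a binary tree whose inner nodes are counted in (3.10), so $m=O(\eta^{-1/\gamma})$. A walk from the root through the leaves in order crosses each edge at most twice. Hence $\sum_i|g_i-g_{i-1}|\le4m$.

Fix an integer $k_0$ with $\zeta^{k_0}\le1/4$. A *pass* proceeds as follows. For $i=1,\dots,m$, it holds the projection at the initial endpoint of $I_i$ for $k_0(1+|g_i-g_{i-1}|)$ steps. It then holds the projection at the final endpoint of $I_m$ until it has made $\lceil K'\eta^{-1/\gamma}\rceil$ steps in all. Here $K'$ is fixed so large that this number always exceeds $5k_0m$.

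Run passes in alternating directions. Let $\bar\alpha_k$ be the first viscosity weight of the $k$th pass, and let $l_k$ be the length of that pass. We use $\eta_k=\min\{1,M\bar\alpha_k\}$, where $M=(2K')^\gamma/\delta$.

Since $\nu$ has full support, each dyadic $t$ is used in every sufficiently late pass. Its age during pass $k$ is then at most $2l_k$, which gives $\limsup\alpha_nL_j(n)^\gamma\le\delta$. A pass that starts at time $n$ has length $O(n^{a/\gamma})=o(n)$. So all weights in a late pass lie in $[\bar\alpha_k/2,\bar\alpha_k]$.

**Step 3. Failure of convergence.** Suppose that $x_n\to0$. Let $\varepsilon_k\to0$ bound the norms of all iterates from the input of pass $k$ onward. Call $\|(I-P_t)x\|$ the *lag* of $x$ at $t$. By (3.12), holding $P_t$ for $l$ steps multiplies the lag by at most $\zeta^l$ and adds at most $K\bar\alpha_k$.

Let $\Delta_i$ be the lag at the end of the $i$th hold of pass $k$. We claim that
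$$\Delta_i\le K\varepsilon_k|I_i|+2K\bar\alpha_k.\tag{3.13}$$
For $i=1$, this holds because the initial lag is at most $2\varepsilon_k$. After switching to the other endpoint of $I_i$, the lag is at most $2K\varepsilon_k|I_i|+2\Delta_i$, by (3.11) and $\|I-P_t\|\le2$. The next hold multiplies it by at most $\frac14\min\{1,|I_{i+1}|/|I_i|\}$ and adds at most $K\bar\alpha_k$. This proves (3.13) by induction.

Now follow the number $\mu=\langle x,\phi(t)\rangle$, where $x$ is the current iterate and $t$ is the current parameter. By (3.12), step $n$ increases $\mu$ by at least $\alpha_n(c_0-\varepsilon_k)$. For the endpoints $t,t'$ of $I_i$,
$$0\le\langle y(t),\phi(t)-\phi(t')\rangle\le\langle y(t)-y(t'),\phi(t)-\phi(t')\rangle\le K^2|I_i|\nu(I_i).$$
Writing $x=\mu y(t)+(I-P_t)x$ and using (3.13), we see that the switch from $t$ to $t'$ decreases $\mu$ by at most
$$2K^2\varepsilon_k|I_i|\nu(I_i)+2K^2\bar\alpha_k\nu(I_i).$$
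All switches in pass $k$ therefore cost at most
$$2K^2\big(\varepsilon_kl_k\eta_k+\bar\alpha_k\nu([0,1])\big)=o(l_k\bar\alpha_k).$$
There is no switch between passes. So every late pass increases $\mu$ by at least $\frac{c_0}2$ times the sum of its weights $\alpha_n$. Since $\sum\alpha_n=\infty$, this contradicts $|\mu|\le\|x_n\|\to0$. □

Corollary 3.6 and Theorem 3.7(a) together determine the threshold in Hilbert and Lebesgue spaces.

**Corollary 3.8.** *Let $\dim E\ge2$, and suppose in addition that $E$ is $2$-uniformly smooth or $2$-uniformly convex. This includes Hilbert spaces and $L_p$ for $1<p<\infty$. Let $\alpha_n=(n+1)^{-a}$, $0<a\le1$, and $b\ge0$. The iteration of Corollary 3.6 converges to $x^*$ for all admissible data and all controls with $L_j(n)=O(n^b)$ for each $j$ if and only if $b<a/2$.*

*Remark* 3.9. We compare these results with [8, Theorem 3.3].

(i) That theorem is the case $\omega_{n,n-1}=1$ of Corollary 3.5, because (1.3) implies uniform convergence on bounded sets. We also drop the Lipschitz condition on $S_n$ and the restriction $\varrho<1/q$, but these two changes are minor.

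(ii) Condition (1.3) is replaced by (C4) and (C5), which admit every countable family. In contrast with [22], only one member is used per step, and the space need not be a Hilbert space.

(iii) Delays and averaging are limited only by $\pi_n\to0$ when all constraints are visited at every step. For the Cesàro weights $\omega_{nk}=1/n$, the means $p_n=\frac1n\sum_{k<n}\pi_k$ satisfy $p_{n+1}=(1-\frac{\alpha_n}{n+1})p_n$. The criterion is then $\sum\alpha_n/n=\infty$.

(iv) The sharpness results concern infinite families and the worst control. We do not claim that (C5) is necessary for each individual schedule, or that the exponent is optimal for finite families.

## 4. Some Applications

### 4.1. Application to asynchronous networks

Let agents $0,\dots,m-1$, $m\ge3$, be the vertices of a strongly connected directed graph. Agent $0$ knows the GSVI, agent $1$ knows the VI, and agent $j\ge2$ knows a continuous pseudocontraction $\hat S_j$. All agents know $f$.

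Number the updates in order of completion, and let $i(n)$ be the agent that performs update $n$. Put $N_j=\{n:i(n)=j\}$. Take $S_n=\hat S_{i(n)}$ if $i(n)\ge2$, and $S_n=I$ otherwise. Each value carries a counter, in the spirit of [18]:
$$c_0=0,\qquad c_n=1+\min\{c_k:\omega_{nk}>0\},\qquad\alpha_n=\frac1{c_n+1}.$$

**Theorem 4.1.** *Assume $\Omega\ne\emptyset$, (C2), (C3), and the following.*

(i) $\min\{k:\omega_{nk}>0\}\to\infty$.

(ii) *There is $w\in(0,1)$ such that $\sum_{k\in N_j}\omega_{nk}\ge w$ for all large $n$ and every in-neighbour $j$ of $i(n)$.*

*Then $x_n\to x^*$.*

Condition (i) is total asynchrony in the sense of [4]: each old value is eventually discarded. No bound on the delays or on the relative speeds of the agents is needed.

*Proof.* By (i), (ii) and strong connectivity, every agent updates infinitely often, so (C4) holds. By (i) and induction, $c_n\to\infty$. Induction also gives $\pi_n\le1/(c_n+1)$, so (C1) holds.

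Fix $l$. By (i), for large $n$ condition (ii) applies throughout the first $lm$ moves of the chain. From each such state, the chain can reach $N_j$ in fewer than $m$ moves, each of probability at least $w$. Hence $\mathbf P_n(L_j>lm)\le(1-w^m)^l$ for large $n$. Since $\alpha_n\to0$ and $l$ is arbitrary, (C5) holds, and Theorem 3.4 applies. □

### 4.2. Application to split feasibility problem

Let $\mathcal T_j:H\to H_j$ be countably many bounded linear operators between Hilbert spaces. Let $Q\subset H$ and $Q_j\subset H_j$ be closed and convex, and assume that $\Omega=Q\cap\bigcap_j\mathcal T_j^{-1}Q_j\ne\emptyset$. The maps $\hat S_j=I-\mathcal T_j^*(I-P_{Q_j})\mathcal T_j$ are continuous pseudocontractions with fixed point sets $\mathcal T_j^{-1}Q_j$. Apply Corollary 3.6 with $C=H$, $B$ the normal cone of $Q$, and the other operators zero.

**Theorem 4.2.** *Let $f$ be a contraction on $H$, $\zeta\in(0,1)$ and $\{\alpha_n\}\subset(0,1)$. Suppose that $\sum\alpha_n=\infty$ and $\alpha_nL_j(n)^2\to0$ for each $j$. Then the sequence*
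$$x_n=(1-\zeta)\hat S_{i(n)}x_n+\zeta P_Q\big(\alpha_nf(x_{n-1})+(1-\alpha_n)x_{n-1}\big)$$
*converges strongly to the point $x^*=P_\Omega f(x^*)$. The norms $\|\mathcal T_j\|$ need not be known or uniformly bounded.*

### 4.3. Application to LASSO problem

Let $\Omega$ be the set of minimizers of $\frac12\|\mathcal Tx-b\|_2^2+h(x)$ on a Euclidean space, where $\mathcal T\ne0$ and $h$ is a positive multiple of $\|\cdot\|_1$.

**Theorem 4.3.** *Let $f$ be a contraction, $\alpha_n=1/\log(n+2)$, and $\lambda_n=(1-\alpha_n)\lambda$ with $0<\lambda<2/\|\mathcal T\|^2$. Let $\bar x_n$ be any convex combination of the $x_k$ with $\lfloor n/2\rfloor\le k<n$. Then*
$$x_n=\mathrm{prox}_{\lambda_nh}\big(\alpha_nf(\bar x_n)+(1-\alpha_n)\bar x_n-\lambda_n\mathcal T^*(\mathcal T\bar x_n-b)\big)$$
*converges to the point $x^*=P_\Omega f(x^*)$.*

*Proof.* Every path from $n$ meets each block $[2^i,2^{i+1})$ with $2^i\le n$. Since $\sum_i1/\log(2^{i+1}+2)=\infty$, condition (3.1) holds. Apply Corollary 3.5 with $A=\mathcal T^*(\mathcal T\cdot-b)$, $B=\partial h$, $S_n=I$ and $A_i=B_i=0$. □
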